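\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\tO}{\widetilde O}
\newcommand{\out}{\operatorname{out}}
\newcommand{\Old}{\mathsf{Old}}
\newcommand{\New}{\mathsf{New}}
\newcommand{\Lookup}{\textsf{Lookup}}
\newcommand{\Meet}{\textsf{Meet}}

\title{Matchings without 3-Augmenting Paths under Dynamic Graph Updates:\\ An Equivalence with Online Matrix-Vector Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A maximal matching without augmenting paths of length three is the standard certificate for a $\frac23$-approximate maximum matching. We study the cost of maintaining one in a graph with $n$ vertices and $m$ edges. For sequential algorithms under single-edge insertions and deletions, we prove the following:
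\begin{itemize}
\item A randomized algorithm with amortized update time $O(n^{1-\varepsilon})$, for some constant $\varepsilon>0$, exists \emph{if and only if} the online matrix-vector multiplication (OMv) conjecture is false. In particular, under this conjecture the $O(\sqrt m)$ bound of Neiman and Solomon cannot be improved polynomially, even for bipartite graphs and an oblivious adversary.
\item Unconditionally, there is a Monte Carlo algorithm with amortized update time $n/2^{\Omega(\log^{1/4}n)}$ for general graphs and an adaptive adversary.
\end{itemize}
We also consider the distributed vertex partition model with $k$ players and bandwidth $\beta$, and algorithms that must repair any valid previous matching without further state. A batch of $\ell$ updates can be handled in $\tO(\lceil\sqrt{\ell m}/(\beta k)\rceil)$ rounds with high probability. For such algorithms this is optimal up to polylogarithmic factors when $k\ge8$, $\sqrt{\ell m}\le n/k$, and $m/\ell$ exceeds a constant. For a batch of insertions, $\tO(\lceil \ell/(\beta k)\rceil)$ rounds suffice.
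\end{abstract}

\section{Introduction}

When a large graph changes, one would like to adjust a solution instead of computing it again. A natural strategy is to maintain a local optimality condition and to restore it wherever an update breaks it. For matchings, the condition is the absence of short augmenting paths. Excluding paths of length one gives a maximal matching. Excluding paths of length three as well gives a $\frac23$-approximate maximum matching~\cite{HK}. We call a matching with neither kind of path \emph{3-maximal}.

Neiman and Solomon~\cite{NS} showed in 2013 how to maintain a 3-maximal matching in $O(\sqrt m)$ time per update. The same condition has since been used in the MPC model~\cite{ILMP}, and by Robinson and Zhu~\cite{RZ} in the distributed vertex partition model, where $\sqrt m$ appears again. The neighboring path lengths behave very differently from each other. A maximal matching can be maintained in constant amortized time against an oblivious adversary~\cite{BGS,Sol}, whereas excluding paths of length up to five is conditionally hard~\cite{KPP,HKNS}. In this work we settle the case of length three.

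\subsection{The Sequential and the $k$-Clique Model}

Our sequential model is the word RAM. In the \emph{OMv problem} of size $N$, an algorithm receives a Boolean $N\times N$ matrix and then $N$ Boolean vectors. It must output the Boolean product of the matrix with each vector before seeing the next one. The \emph{OMv conjecture}~\cite{HKNS} states that, for every constant $\varepsilon>0$, no algorithm with error probability at most $\frac13$ does this in total time $O(N^{3-\varepsilon})$.

In the \emph{$k$-clique model}~\cite{LRZ,RZ}, an adversary distributes the vertices among $k$ players, giving each of them $O(\frac nk\log n)$ vertices. The player hosting a vertex knows its neighbors and their hosts. In each synchronous round, every two players may exchange $O(\beta\log n)$ bits. A matched edge must be output by the hosts of both endpoints.

\subsection{Dynamic Updates}

A sequential algorithm starts with the empty graph on $n$ vertices and stores the mate of every vertex. It has \emph{amortized update time} $T$ if any $t$ edge insertions and deletions take time $\mathrm{poly}(n)+O(tT)$. We require that, for every fixed update sequence and every $t$, the matching after update $t$ is 3-maximal with probability at least $\frac23$. This weak requirement is all that our lower bound uses. Our algorithm needs only $O(n^2)$ initialization time, and it is correct with high probability against an \emph{adaptive} adversary, who sees the matching after every update.

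In the $k$-clique model, updates arrive in batches of $\ell$ edges, and $m\ge \ell$ bounds the number of edges present before or after the batch. A \emph{repair algorithm} is given the graph, the batch, and an \emph{arbitrary} matching that was 3-maximal before the batch. It has no other state and must output a 3-maximal matching. The memoryless algorithm of~\cite{RZ} is of this kind.

\subsection{Contributions and Technical Challenges}

Our main result identifies the obstacle to faster algorithms.

\begin{result}[informal]\label{res:1}
A 3-maximal matching can be maintained by a randomized sequential algorithm in amortized time $n^{1-\Omega(1)}$ if and only if the OMv conjecture is false. Under the conjecture, update time $m^{1/2-\Omega(1)}$ is impossible. Unconditionally, amortized time $n/2^{\Omega(\log^{1/4}n)}$ is achievable by a Monte Carlo algorithm.
\end{result}

The difficulty in the lower bound is that an algorithm can evade questions. Reductions usually switch off a vertex by attaching a pendant edge to it. If only paths of length three are forbidden, the algorithm may match that vertex elsewhere and leave the pendant vertex free. We allow this, but use a matrix with far fewer rows than columns. The algorithm can then match only a few columns to rows, and 3-maximality forces these columns to contain a witness for \emph{every} nonzero entry of the product.

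The converse takes most of the work. A single update may free a vertex of degree $\Omega(n)$, and we must decide exactly whether an augmenting path starts there without reading its neighborhood. An OMv algorithm does not help with one row chosen by the adversary. We use three ideas. First, a free vertex of high degree can be moved along short alternating paths, so we move it into a block of rows that we have processed in bulk. Second, we replace most of its neighborhood by one of a few precomputed sets. These sets contain many non-neighbors, but every false alarm can be turned into a real augmentation. Third, the precomputed sets eventually become outdated, and we hand the remaining free vertices to a decremental data structure. It detects when a vertex loses its last free neighbor by predicting which deletions would be harmful.

We then return to the setting of Robinson and Zhu. They obtain $O(\lceil\sqrt m/(\beta k)\rceil)$ rounds for single updates. For batches of insertions they prove an upper bound of $\tO(\lceil\ell/\sqrt{\beta k}\rceil)$ and a lower bound of $\Omega(\ell/(\beta k\log n))$ rounds. Their batch algorithm does not handle deletions.

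\begin{result}[informal]\label{res:2}
A randomized repair algorithm handles any batch in $\tO(\lceil\sqrt{\ell m}/(\beta k)\rceil)$ rounds, and a batch of insertions in $\tO(\lceil\ell/(\beta k)\rceil)$ rounds. If $k\ge8$, $\sqrt{\ell m}\le n/k$, and $m/\ell$ exceeds a constant, then every repair algorithm needs $\Omega(\sqrt{\ell m}/(\beta k\log n))$ rounds.
\end{result}

This closes the gap for insertions up to polylogarithmic factors. It also shows that, in the stated range, the single-update algorithm of~\cite{RZ} is within a logarithmic factor of the best repair algorithm. The lower bound is unconditional. It does not apply to algorithms that keep extra memory, or to algorithms that only need to repair matchings of their own choosing.

\subsection{Additional Related Work}

Closest to Result~\ref{res:1} is the work of Liu~\cite{Liu}. He proves that bipartite $(1+\epsilon)$-approximate vertex cover has update time $n^{1-\Omega(1)}\mathrm{poly}(1/\epsilon)$ exactly if the OMv conjecture fails, and he relates approximate matching to an approximate version of OMv. He also uses the OMv algorithm of Larsen and Williams~\cite{LW} to speed up dynamic matching. Approximation allows an algorithm to ignore many updates between recomputations, whereas 3-maximality must be restored after each one. Hu and Polak~\cite{HP} prove that several non-Boolean online products are equivalent to OMv.

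Conditional lower bounds for excluding short augmenting paths go back to Abboud and Vassilevska Williams~\cite{AVW}. Lower bounds are also known for restricted matching algorithms, such as lazy, eager, or irrevocable ones~\cite{KN20,LMSV}. A $(\frac23-\epsilon)$-approximation can be maintained in amortized time $O_\epsilon(m^{1/4})$~\cite{BS}. Under OMv, the local certificate is therefore polynomially more expensive than almost the same approximation ratio.

A preprint of Kashyop and Narayanaswamy~\cite{KN18} claims expected amortized time $O(\sqrt n)$ for 3-maximal matchings. By Theorem~\ref{thm:lb}, this would refute the OMv conjecture. Their algorithm stores the free neighbors of every vertex explicitly, and Remark~\ref{rem:lists} shows unconditionally that doing so takes $\Omega(n)$ amortized time. We therefore do not regard that bound as established.

Several of our tools are borrowed. Moving a free vertex to a more convenient position is due to Neiman and Solomon~\cite{NS} and is also used in~\cite{RZ}. Lemma~\ref{lem:list} is the usual reduction from listing to detection on small blocks (cf.~\cite{VWW,HKNS}). Lemma~\ref{lem:hubs} is a form of dependent random choice~\cite{FS}. Section~\ref{sec:dist} uses filtering~\cite{Filter} and the information-theoretic method of Bar-Yossef, Jayram, Kumar, and Sivakumar~\cite{BJKS}.

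\section{Preliminaries}

We call a free vertex a \emph{hole}, and an augmenting path of length one or three a \emph{short path}. We write $M(v)$ for the mate of $v$, and $M(Z)$ for the set of mates of the matched vertices in $Z$. If a hole $u$ is adjacent to $M(z)$, then replacing $\{M(z),z\}$ by $\{u,M(z)\}$ \emph{shifts} the hole from $u$ to $z$. The notation $\tO$ hides factors polylogarithmic in $n$. High probability means $1-n^{-c}$ for a constant $c$ of our choice.

The \emph{$t$-test} for a subset $Z$ of a universe $U$ draws $\Theta(\frac{|U|}{t}\log n)$ uniform elements of $U$. The set \emph{passes} if at most a $\frac{3t}{2|U|}$ fraction of them lie in $Z$. A Chernoff bound gives the following.

\begin{lemma}\label{lem:test}
With high probability, a set that passes the $t$-test has at most $2t$ elements, and a set that fails has more than $t$. One sample can be used for polynomially many sets that are determined before it is drawn.
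\end{lemma}

An OMv algorithm has \emph{speedup} $\sigma$, where $1\le\sigma(N)\le N$, if it has error probability at most $\frac13$ and total time $O(N^3/\sigma(N))$.

\begin{lemma}[\cite{LW}]\label{lem:LW}
There is a randomized OMv algorithm with speedup $\sigma(N)=2^{\Omega(\sqrt{\log N})}$.
\end{lemma}

\begin{lemma}[Spreading~\cite{LRZ}]\label{lem:spread}
In the $k$-clique model, $N$ tokens of $O(\log n)$ bits, held by arbitrary players, can be delivered to all players in $O(\lceil N/(\beta k)\rceil)$ rounds.
\end{lemma}

\section{Fully Dynamic 3-Maximal Matching Is Equivalent to OMv}

In this section we prove Result~\ref{res:1}. We begin with the algorithm. The lower bound follows in Section~\ref{sec:lb}.

\begin{theorem}\label{thm:alg}
Suppose that there is an OMv algorithm with speedup $\sigma$. Let $\lambda,B_1,B_2$ be powers of two such that
\begin{equation}\label{eq:par}
\log n\le\lambda,\qquad \lambda^9\le\sigma(B_1),\qquad B_1^4\le\sigma(B_2),\qquad B_2^{30}\le n .
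\end{equation}
Then a 3-maximal matching of a general graph can be maintained in amortized update time $\tO(n/\lambda)$, after $O(n^2)$ initialization time. After each update, the matching is correct with high probability against an adaptive adversary.
\end{theorem}

\begin{corollary}\label{cor:alg}
With the guarantees of Theorem~\ref{thm:alg}, amortized update time $n/2^{\Omega(\log^{1/4}n)}$ is achievable. If OMv can be solved in time $O(N^{3-\varepsilon})$ for a constant $0<\varepsilon\le1$, then $\tO(n^{1-\varepsilon^2/1080})$ is achievable.
\end{corollary}

\begin{proof}
Choose $B_2$, then $B_1$, and then $\lambda$ as large as \eqref{eq:par} allows. With Lemma~\ref{lem:LW}, we get $\log B_1=\Omega(\sqrt{\log n})$ and $\log\lambda=\Omega(\log^{1/4}n)$. With $\sigma(N)=N^\varepsilon$, we get $B_1=\Theta(n^{\varepsilon/120})$ and $\lambda=\Theta(n^{\varepsilon^2/1080})$.
\end{proof}

For the proof of Theorem~\ref{thm:alg}, we add isolated vertices so that $n$ is a power of two. We set
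\[
B=B_2,\qquad g=B^7,
\]
and note that $\lambda^9\le B_1$ and $B_1^4\le B$. We split $V=[n]$ into intervals of length $B$, called \emph{strips}. A \emph{pool} is a union of strips containing $g$ vertices in total.

After every $n^2$ updates, we insert the current edges into a fresh copy of the algorithm. We also stop any copy that exceeds its time bound. Thus only polynomially many random events matter at any time, and we assume from now on that all events of high probability occur. Every sample below is drawn after the sets to which it is applied have been determined, so the adversary cannot bias it.

\subsection{Two Data Structures}

\begin{lemma}\label{lem:list}
At a cost of $\tO(B^3)$ per edge update, we can support the following operation. Given $i\in\{1,2\}$, a subset $X$ of a pool, and $Z\subseteq V$, it lists the $e$ adjacent pairs in $X\times Z$ in amortized time $\tO(ng/\sigma(B_i)+eB_i^2)$.
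\end{lemma}

\begin{proof}
Cut the adjacency matrix into $B_i\times B_i$ tiles. For every nonzero tile, run $O(\log n)$ copies of the OMv algorithm and take majorities. Restart them after $B_i$ vectors, and whenever the tile changes. Products are unique, so until the first wrong majority the vectors do not depend on the coins of these copies. Hence all answers are correct with high probability.

A complete run costs $\tO(B_i^2/\sigma(B_i))$ per vector. Each change of a tile is followed by at most one incomplete run before the next change, and we charge this run to the edge update.

To list $X\times Z$, multiply each of the at most $ng/B_i^2$ nonzero tiles in the rows of the pool with its part of the indicator vector of $Z$. If the product has a one in $X$, read the whole tile. This happens for at most $e$ tiles.
\end{proof}

The next lemma maintains the neighborhood of a shrinking set in much less time than it takes to read the relevant part of the matrix.

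\begin{lemma}[Archive]\label{lem:archive}
Let $C$ be a subset of a pool whose elements are deleted online. Suppose that the neighborhood of a vertex does not change while it is in $C$. In total time $\tO(ng/\lambda^3)$, we can maintain a partition of $V$ into \emph{open} and \emph{closed} vertices such that every open vertex has at least two neighbors in $C$, and the list $N(a)\cap C$ is stored for every closed vertex $a$. Closed vertices stay closed.
\end{lemma}

\begin{proof}
All vertices are open at first. To close a vertex, we compute its list. Later deletions from the lists use cross pointers and cost no more than building the lists. Let $W=g/B_1^3$ and $J=g/B^3$, so that $W\ge4J$. All tests use the pool as their universe.

A \emph{window} starts at the beginning and after every $W$ deletions. At its start, let $R$ be the set of open vertices $a$ for which $N(a)\cap C$ passes the $2W$-test. We distinguish two cases.

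\begin{enumerate}
\item If $|R|>n/\lambda^6$, we close all of $R$ using Lemma~\ref{lem:list} with $i=1$.

\item Otherwise, we compute a set $D\subseteq C$ of vertices whose deletion would be harmful. Given $D$, define the \emph{load} of $c\in C\setminus D$ as
\[
\sum_{a\in R\cap N(c)}\frac1{|N(a)\cap(C\setminus D)|}.
\]
Let $\theta=n/(\lambda^3g)$ and start with $D=\emptyset$. Estimate all loads within additive error $\theta$ by sampling $\tO(\lambda^6g^2)$ vertices $a$. If some estimate is at least $2\theta$, add one such $c$ to $D$ and repeat. In the end, all loads are at most $3\theta$.

Let $H_j$ be the $j$-th harmonic number. Adding $c$ to $D$ decreases $\sum_{a\in R}H_{|N(a)\cap(C\setminus D)|}$ by exactly the load of $c$, which is at least $\theta$. Hence $|D|\le|R|H_g/\theta\le gH_g/\lambda^3$.

We now close every $a\in R$ for which $N(a)\cap(C\setminus D)$ passes the $8J$-test. For this we apply Lemma~\ref{lem:list} with $i=2$ to $C\setminus D$, and we check the vertices of $D$ one by one.
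\end{enumerate}

There is also a \emph{checkpoint} at the beginning and after every $J$ deletions. It comes after the work above if a window starts at the same time. At a checkpoint, we close every open $a$ for which $N(a)\cap C$ passes the $2J$-test, by scanning $C$. Every vertex that stays open keeps more than $J\ge2$ neighbors until the next checkpoint, which proves correctness.

We claim that only $O(n/\lambda^3)$ vertices are closed at checkpoints. Such a vertex $a$ has at most $4J\le W$ neighbors left. It thus had at most $2W$ at the start of the current window, and belonged to $R$. Since it stayed open, Case~2 applied and $a$ had more than $8J$ neighbors in $C\setminus D$. It has lost at least half of these. Therefore $a$ contributes at least $\frac12$ to the total load, measured at the start of the window, of the vertices of $C\setminus D$ deleted in the window. This total is at most $3\theta W$. Summing over the $O(g/W)$ windows gives $O(\theta g)=O(n/\lambda^3)$ vertices, as claimed. Their scans cost $O(ng/\lambda^3)$.

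It remains to add up the other costs, using that every vertex is closed only once. Case~1 occurs at most $\lambda^6$ times and costs $\tO(\lambda^6ng/\lambda^9+nWB_1^2)$ in total. Case~2 occurs $O(B_1^3)$ times, and closing vertices in it costs
\[
\tO\bigl(B_1^3\cdot ng/B_1^4+nJB^2+ng/\lambda^3\bigr)
\]
in total. A sampled vertex is processed in time $O(g)$, and a window needs at most $g+1$ rounds of estimates. So all load estimates cost $\tO(B_1^3\lambda^6g^4)=\tO(B^{29})$. Finally, all tests cost $\tO(nB^6)$. Each of these terms is $\tO(ng/\lambda^3)$.
\end{proof}

\subsection{Description and Analysis of the Algorithm}

Every hole of the current matching $M$ is either \emph{pending} or \emph{registered}. A vertex that becomes free is pending, and an edge that enters $M$ is put into a \emph{queue}. Some registered holes are \emph{guests}. A guest owns a \emph{route}, which is an alternating path of length four ending at the guest. The routes are vertex-disjoint.

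A hole loses its registration when it becomes matched, and just before an incident edge is updated. A guest also loses it when an update or an augmentation involves a vertex of its route. A hole that loses its registration and remains free is pending.

The algorithm performs three kinds of \emph{steps}.
\begin{itemize}
\item An \emph{update step} applies an update to the graph, and removes a deleted edge from $M$.
\item An \emph{edge step} removes an edge from the queue. If it is the middle edge of a short path between two registered holes, we augment along such a path.
\item A \emph{hole step} takes a pending hole and shifts it at most three times, avoiding all existing routes. Let $x$ be its final position. The step either registers $x$, after verifying that no short path joins $x$ to a registered hole, or increases $|M|$ by one by changing $O(1)$ edges.
\end{itemize}
After an update step, we perform edge and hole steps until the queue is empty and no hole is pending.

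\begin{lemma}\label{lem:steps}
The matching is 3-maximal after each update has been processed, and $t$ updates cause $O(t)$ steps.
\end{lemma}

\begin{proof}
We maintain the invariant that every short path has a pending endpoint or has its middle edge in the queue. A short path through an inserted edge ends at a free endpoint of that edge, which is pending. A short path created by a change of $M$ uses a new hole or a new matched edge. Edge steps and registrations perform exactly the checks needed to preserve the invariant. Hence no short path remains at the end.

Only deletions decrease $|M|$, and $|M|$ never exceeds the number of insertions. So there are at most $t$ augmentations. Each update or augmentation creates $O(1)$ pending holes, and a hole step without an augmentation reduces their number by one. Thus there are $O(t)$ hole steps, and $O(t)$ edges ever enter the queue.
\end{proof}

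We must implement a step in amortized time $\tO(n/\lambda)$. We group the steps into \emph{phases} of $L$ steps each. Let $G_0$ and $M_0$ be the graph and the matching at the start of the current phase, and let $N_0$ denote neighborhoods in $G_0$. We keep a second adjacency matrix for $G_0$, which we bring up to date between phases.

A vertex is \emph{touched} if, during this phase, it or its $M_0$-mate has been an endpoint of an updated edge, or has gained or lost a matched edge. Each step touches $O(1)$ vertices. We can therefore choose $L=\Theta(g/\lambda^2)$ so that at most
\[
\tau=g/(8\lambda^2)
\]
vertices are touched in a phase. An untouched vertex has the same neighbors and the same mate as at the start of the phase, and its mate is untouched too. Define
\[
\out(u)=M_0(N_0(u)).
\]
Membership in $\out(u)$ can be checked in constant time, and a hole at $u$ can be shifted to any untouched vertex of $\out(u)$.

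\subsection*{Storing Registered Holes}

A registered hole is \emph{recent} if it was registered in this phase, and \emph{old} otherwise. Each recent hole $x$ has an explicit list $E(x)\subseteq N(x)$ of size $O(n/\lambda)$, where $E(x)=N(x)$ unless $x$ is a guest. For each vertex $a$, we store the list $\New(a)$ of recent holes $x$ with $a\in E(x)$.

All guests of a phase lie in one pool. When the phase ends, they give up their routes and lists, stop being guests, and become the set $C$ of a new archive (Lemma~\ref{lem:archive}). A hole is deleted from its archive when it loses its registration, so its neighborhood does not change while it is there. The other recent holes keep their lists when they become old.

For each vertex $a$, the list $\Old(a)$ has an entry for each old hole that is explicitly stored as a neighbor of $a$, and an entry for each archive in which $a$ is open. Thus $\Old(a)\ne\emptyset$ exactly if $a$ has an old neighbor. Once empty, this list stays empty for the rest of the phase.

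The operation $\Lookup(a)$ returns two registered neighbors of $a$, or all of them if there are fewer. It checks every recent hole and reads at most two entries of $\Old(a)$, scanning the set $C$ if an entry is an archive. This takes time $O(g)$. An edge step needs only one $\Lookup$ at each endpoint.

\subsection*{Preparing a Phase}

The following notions refer to $G_0$ and $M_0$. Their samples are drawn at the start of the phase, in the order given, and are kept until it ends. All tests have universe $V$.

\begin{itemize}
\item A vertex $u$ is \emph{tiny} if $\out(u)$ passes the $n/\lambda^2$-test. It is \emph{light} if $\out(u)$ passes the $n/\lambda$-test, and \emph{heavy} otherwise.
\item A vertex $w$ is \emph{far} from $u$ if $\{z\in\out(u):w\in\out(z)\}$ passes the $n/B^5$-test, and \emph{near} $u$ otherwise.
\item A heavy vertex $h$ \emph{serves} $u$ if the set of vertices of $\out(h)$ that are far from $u$ passes the $n/(4B^4)$-test.
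\item The \emph{hubs} are the heavy vertices among $\Theta(\lambda\log n)$ random vertices.
\item For a hub $h$, the set $Y_h$ consists of all $a$ for which $N_0(a)\cap\out(h)$ fails the $n/B^4$-test.
\item The pool $P$ of the phase consists of $g/B$ distinct random strips.
\end{itemize}
We evaluate nearness and serving only on demand, in time $\tO(B^5)$ and $\tO(B^9)$, respectively.

\begin{lemma}\label{lem:hubs}
The following hold for every vertex $u$ and every hub $h$.
\begin{enumerate}
\item[(a)] If $\out(u)$ contains at least $n/(2\lambda)$ heavy vertices, then some hub serves $u$.
\item[(b)] If $h$ serves $u$, then $P$ contains more than $\tau$ vertices $w$ that are near $u$ and satisfy $|N_0(w)\setminus Y_h|\le n/B^3$.
\item[(c)] If $h$ serves $u$ and $a\in Y_h$, then there are at least $n^2/(2B^9)$ pairs $(z,w)$ with $z\in\out(u)$ and $w\in\out(z)\cap N_0(a)$.
\item[(d)] If $\out(u)$ contains at least $n/(2\lambda^2)$ light vertices, then more than $\tau$ of them are in $P$. The same holds for heavy vertices.
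\end{enumerate}
\end{lemma}

\begin{proof}
For (a), there are at most $2n^2/B^5$ pairs $(z,w)$ with $z\in\out(u)$, $w\in\out(z)$, and $w$ far from $u$. So at most $8n/B\le n/(4\lambda)$ vertices $z\in\out(u)$ have more than $n/(4B^4)$ far vertices in $\out(z)$. It follows that at least $n/(4\lambda)$ heavy vertices serve $u$. With high probability, one of them is a hub.

Next, fix a set of at least $n/(2\lambda^2)$ vertices. Its intersection with $P$ has expected size at least $4\tau$, and each strip contributes at most $B$. By the Chernoff bound for sampling without replacement, the intersection has size at least $2\tau$ except with probability $e^{-\tau/(2B)}$. This proves (d).

For (b), it now suffices to find $n/(2\lambda)$ suitable vertices in $V$. We have $|\out(h)|>n/\lambda$, and at most $n/(2B^4)$ of these vertices are far from $u$. There are at most $2n^2/B^4$ adjacent pairs in $\out(h)\times(V\setminus Y_h)$. So at most $2n/B$ vertices of $\out(h)$ violate the degree condition, and enough vertices remain.

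For (c), the vertex $a$ has more than $n/B^4$ neighbors $w$ in $\out(h)$. At least $n/(2B^4)$ of them are near $u$, and each of those gives more than $n/B^5$ choices for $z$.
\end{proof}

We complete the preparation by building two tables. The first stores $Y_h\cap M_0(Y_{h'})$ for every pair of hubs $h,h'$, including $h=h'$. The second is the \emph{pool table}. For each hub $h$ and each of the two sets $Z=V\setminus Y_h$ and $Z=M_0(Y_h)$, we apply the $n/B^3$-test to $N_0(w)\cap Z$ for all $w\in P$. We list all sets that pass by one call of Lemma~\ref{lem:list} with $i=2$.

\begin{lemma}\label{lem:prep}
Preparing a phase takes time $\tO(ng/\lambda^3)$.
\end{lemma}

\begin{proof}
Classifying the vertices and building the first table take time $\tO(\lambda^2n)$. The sets $Y_h$ take time $\tO(\lambda nB^4)$. Each of the $\tO(\lambda)$ calls for the pool table lists at most $2gn/B^3$ pairs. Together with its tests, it costs $\tO(ng/\sigma(B))$, and $\sigma(B)\ge\lambda^4$.
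\end{proof}

\subsection*{Placing a Hole}

A hole step first moves its pending hole $u$ to a position $x$. It applies the first rule below that fits.
\begin{enumerate}
\item If $u$ is tiny, we set $x=u$.
\item If $P\cap\out(u)$ contains an untouched light vertex $x$, we shift the hole there.
\item Suppose that $u$ is light. Then $|\out(u)|>n/\lambda^2$, and by Lemma~\ref{lem:hubs}(d) fewer than $n/(2\lambda^2)$ of these vertices are light. So $P\cap\out(u)$ contains an untouched heavy vertex. We shift the hole there, rename it $u$, and return to Rule~2.
\item Now $u$ is heavy, and $\out(u)$ contains fewer than $n/(2\lambda^2)$ light vertices. By Lemma~\ref{lem:hubs}(a), some hub $h$ serves $u$. By Lemma~\ref{lem:hubs}(b), there is an untouched $x\in P$ near $u$ for which the pool table lists $N_0(x)\setminus Y_h$. We find $h$ and $x$ by exhaustive search. As $n/B^5\ge2(\tau+2)$, sampling finds an untouched $z\in\out(u)$ with $x\in\out(z)$ and $z\notin\{x,M_0(x)\}$. We shift the hole from $u$ to $z$ and then to $x$.
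\end{enumerate}

Under Rule~4, we treat $x$ as a guest with \emph{home} $u$, hub $h$, route $(u,M_0(z),z,M_0(x),x)$, and list $E(x)=N_0(x)\setminus Y_h$. Existing routes contain neither pending nor untouched vertices, so the placement avoids them. Since $x$ was untouched before this step, we have
\begin{equation}\label{eq:cover}
E(x)\subseteq N(x)\subseteq E(x)\cup Y_h
\end{equation}
for as long as it is a guest.

Under Rules~1 and~2, we scan the adjacency list of $x$. If we meet a free neighbor, we match it with $x$ and end the step. Otherwise, we set $E(x)=N(x)$. Since $x$ has at most $|\out(x)|+\tau$ matched neighbors, the scan takes time $O(n/\lambda)$. Note that $|E(x)|=O(n/\lambda^2)$ under Rules~1 and~4.

The next lemma explains why it is safe to pretend that a guest is adjacent to all of $Y_h$.

\begin{lemma}\label{lem:reroute}
Let $y$ be a guest with hub $h$, and let $a\in Y_h$ be untouched and matched. In time $\tO(B^9)$, we can move the hole from $y$ to a neighbor of $a$. This changes $M$ only on the route of $y$ and at the endpoints of two untouched matched edges, neither of which contains $a$.
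\end{lemma}

\begin{proof}
Shift the hole back along its route to its home $u$, which $h$ serves. From the pairs $(z,w)$ of Lemma~\ref{lem:hubs}(c), discard those with a touched vertex, and those for which two of $z,w,a$ lie on the same edge of $M_0$. This removes $O(\tau n)=o(n^2/B^9)$ pairs. Find a remaining pair by sampling, and shift the hole from $u$ to $z$ and then to $w$.
\end{proof}

\subsection*{Testing a Hole}

At this point $x$ is not yet registered. We call $\Lookup(x)$, and we call $\Lookup(M(a))$ for every touched matched neighbor $a$ of $x$. If any call returns a hole, we augment along the resulting short path and end the step.

Otherwise, we search for a \emph{conflict}. This is a pair $(a,b)$ of untouched vertices, matched to each other, such that
\begin{itemize}
\item $a\in E(x)$, or $x$ is a guest with hub $h$ and $a\in Y_h$; and
\item $\Old(b)\cup\New(b)\neq\emptyset$, or $b\in Y_{h'}$ for the hub $h'$ of a registered guest.
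\end{itemize}
If there is no conflict, we register $x$.

\begin{lemma}\label{lem:conflict}
If $x$ is registered, then no short path joins it to another registered hole. Given a conflict, we can increase $|M|$ by one in time $\tO(B^9)$ by changing $O(1)$ edges.
\end{lemma}

\begin{proof}
The lookups detect all such paths of length one, and all with a touched middle edge. If $(x,a,b,y)$ is a short path with $y$ registered and $a,b$ untouched, then $(a,b)$ is a conflict by \eqref{eq:cover}.

Conversely, consider a conflict $(a,b)$. The second condition yields a registered hole $y\ne x$ that is adjacent to $b$, or that is a guest whose hub $h'$ satisfies $b\in Y_{h'}$. If $x$ is not adjacent to $a$, we move it to a neighbor of $a$ by Lemma~\ref{lem:reroute}. This affects neither $y$ nor its route, and it leaves $a$ and $b$ untouched. If necessary, we then move $y$ to a neighbor of $b$ in the same way. Now $a$ and $b$ have distinct free neighbors, and we augment.
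\end{proof}

\begin{lemma}\label{lem:search}
Searching for a conflict takes time $\tO(n/\lambda)$, plus $\tO(\lambda n)$ per phase.
\end{lemma}

\begin{proof}
Let $y$ be $x$ or a recent hole, and let $h$ be any hub. The query $\Meet(y,h)$ returns an untouched vertex of $E(y)\cap M_0(Y_h)$ if there is one. If $y$ was placed by Rule~1 or~4, we compute these intersections for all hubs when $y$ is placed, in time $\tO(\lambda\cdot n/\lambda^2)$. If $y$ was placed by Rule~2, then $y\in P$ and $E(y)=N_0(y)$. In that case the pool table either lists the intersection or shows that it has more than $n/B^3$ elements. We answer a query by reading at most $\tau+1$ entries of a list, or by drawing $\tO(B^3)$ samples.

We now go through the possible forms of a conflict. The last three arise only if $x$ is a guest, with hub $h$.
\begin{enumerate}
\item For $a\in E(x)$ and $\Old(b)\cup\New(b)\ne\emptyset$, we scan $E(x)$.
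\item For $a\in E(x)$ and $b\in Y_{h'}$, we call $\Meet(x,h')$ for each hub $h'$ of a registered guest.
\item For $a\in Y_h$ and $\New(b)\ne\emptyset$, we call $\Meet(y,h)$ for each recent hole $y$.
\item For $a\in Y_h$ and $b\in Y_{h'}$, we read at most $\tau+1$ entries of $Y_h\cap M_0(Y_{h'})$ for each hub $h'$ of a registered guest.
\item For $a\in Y_h$ and $\Old(b)\ne\emptyset$, we advance a pointer through $Y_h$. It skips $a$ if $a$ is touched, is free in $M_0$, or has $\Old(M_0(a))=\emptyset$. These conditions persist during the phase, so the pointer never moves back.
\end{enumerate}
The first item takes time $O(n/\lambda)$, and the next three take time $\tO(g^2)$. The last takes time $O(n)$ per hub and phase, plus $O(1)$ per search.
\end{proof}

To complete the proof of Theorem~\ref{thm:alg}, we add up the costs. Finding a position, rerouting, lookups, and tile updates take time $\tO(B^{14})\le\tO(n/\lambda)$ per step. Scanning the neighbors of $x$, storing $E(x)$, and later removing it take time $O(n/\lambda)$. The search for a conflict takes time $\tO(n/\lambda)$. By Lemmas~\ref{lem:archive}, \ref{lem:prep}, and~\ref{lem:search}, each phase costs a further $\tO(ng/\lambda^3)$, which includes the entire lifetime of its archive. Since $L=\Theta(g/\lambda^2)$, this is $\tO(n/\lambda)$ per step. The cost of one unfinished phase fits into the $O(n^2)$ initialization time. The theorem now follows from Lemmas~\ref{lem:steps} and~\ref{lem:conflict}. \qed

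\subsection{The Lower Bound under Single-Edge Updates}\label{sec:lb}

Together with Corollary~\ref{cor:alg}, the following theorem establishes the equivalence.

\begin{theorem}\label{thm:lb}
Suppose that, for some constant $0<\varepsilon<1$, a randomized algorithm maintains a 3-maximal matching in bipartite graphs against an oblivious adversary, with expected amortized update time $O(n^{1-\varepsilon})$. Then the OMv conjecture is false. Since $m\le n^2$, the same holds for update time $O(m^{(1-\varepsilon)/2})$.
\end{theorem}

Let $A$ be a Boolean matrix with $r$ rows and $s$ columns. We create a vertex for each row, a vertex for each column, and an edge for each one in $A$. Each column $c$ also gets a private vertex $c'$. To represent a vector $v$, we include the edge $\{c,c'\}$ exactly when $v_c=0$. The graph is bipartite, and moving to a new vector takes at most $s$ updates.

\begin{lemma}\label{lem:witness}
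Let $M$ be a 3-maximal matching of this graph, and let $D$ be the set of columns matched to rows. If $(Av)_i=1$, then $A_{ic}=v_c=1$ for some $c\in D$.
\end{lemma}

\begin{proof}
Take a column $j$ with $A_{ij}=v_j=1$, and suppose that $j\notin D$. Then $j$ is free, because the edge $\{j,j'\}$ is absent. By maximality, row $i$ is matched to some $c\in D$. If $v_c=0$, then $(j,i,c,c')$ is an augmenting path. Hence $v_c=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $r=\lceil s^{1-\varepsilon/2}\rceil$. Since $|D|\le r$, Lemma~\ref{lem:witness} lets us compute $Av$ from $M$ in time $O(r^2)$. Including the updates, a product costs amortized time $O(s^{2-\varepsilon})$.

Let the additive term in the running time of the algorithm be $O(n^\gamma)$, where $\gamma\ge3$. Given an OMv instance of size $N$, take $s=\lceil N^{1/\gamma}\rceil$ and cut the matrix into $O(N^2/(rs))$ blocks of size $r\times s$. Setting up the graph of a block costs $O(N)$. The updates do not depend on the matchings, so we can run $O(\log N)$ independent copies per block and take majorities. The expected total time is
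\[
\tO\Bigl(\frac{N^2}{rs}\cdot Ns^{2-\varepsilon}\Bigr)=\tO\bigl(N^{3-\varepsilon/(2\gamma)}\bigr).
\]
By Markov's inequality, stopping at ten times this bound keeps the error probability below $\frac13$.
\end{proof}

\begin{remark}\label{rem:lists}
Take the all-ones $r\times4r$ matrix, and alternate between a vector with $2r$ ones and its complement. Every column with a pendant edge is matched, while at least $r$ of the other columns are free. So each group of $4r$ updates frees at least $r$ vertices of degree $r$. Any algorithm that stores the free neighbors of every vertex explicitly therefore needs $\Omega(n)$ amortized time.
\end{remark}

\section{Repairing a 3-Maximal Matching under Batch-Dynamic Updates}\label{sec:dist}

We now prove Result~\ref{res:2} for the $k$-clique model.

\begin{theorem}\label{thm:batch}
There is a repair algorithm that, with high probability, handles a batch of $\ell$ insertions and deletions in $\tO(\lceil\sqrt{\ell m}/(\beta k)\rceil)$ rounds. If the batch contains only insertions, it takes $\tO(\lceil\ell/(\beta k)\rceil)$ rounds.
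\end{theorem}

\subsection{Description and Analysis of the Algorithm}

Consider a family of at most $n^4$ paths, of which at most $q$ can be vertex-disjoint. To \emph{pack} it means to choose a maximal vertex-disjoint subfamily. We do this by filtering~\cite{Filter}. Call a path \emph{available} if it is disjoint from all paths chosen so far. An iteration makes $s=\Theta(q\log n)$ independent draws and greedily adds the paths drawn. Each draw must succeed with probability at least $\frac12$, and a successful draw must return a uniformly random available path.

\begin{lemma}\label{lem:filter}
With high probability, no path is available after $O(\log n)$ iterations.
\end{lemma}

\begin{proof}
An iteration has at most $(n^4+1)^q$ possible outcomes. An outcome that leaves more than half of the available paths available can occur only if every draw misses them. This has probability at most $(3/4)^s$. By a union bound, each iteration halves the number of available paths with high probability.
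\end{proof}

Call a vertex \emph{high} if its degree after the batch exceeds $\sqrt{m/\ell}$, and \emph{low} otherwise. There are at most $2\sqrt{\ell m}$ high vertices. The algorithm has four stages.

\begin{description}
\item[Stage 1:] Spread the batch and the mates of its endpoints (Lemma~\ref{lem:spread}). Remove the deleted edges from $M$, and let $U$ be the set of holes that this creates.
\item[Stage 2:] If $U\ne\emptyset$, spread the high vertices. Pack the paths $(u,M(z),z)$ with $u\in U$ high and $z$ low. For each chosen path, shift the hole and replace $u$ by $z$ in $U$.
\item[Stage 3:] Pack the edges between holes and add the chosen edges to $M$.
\item[Stage 4:] Let $K$ be the set of matched edges that were added in Stage~2 or~3, contain an endpoint of an inserted edge, or contain a neighbor of a hole in $U$. Spread $K$. Pack the 3-augmenting paths whose middle edge is in $K$, and augment along the chosen paths.
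\end{description}

\begin{lemma}\label{lem:K}
The final matching is 3-maximal. Moreover, $|K|=O(\sqrt{\ell m})$, and $|K|=O(\ell)$ if there are no deletions.
\end{lemma}

\begin{proof}
The matching is maximal after Stage~3. At that point, a 3-augmenting path with its middle edge outside $K$ would already have existed before the batch, so there is none. Stage~4 frees no vertex. Each edge that it adds has an endpoint that was a hole of a maximal matching, and this endpoint has no free neighbor. Any remaining 3-augmenting path would thus contradict the maximality of the packing.

The low holes in $U$ have at most $2\ell\sqrt{m/\ell}$ neighbors. Consider a high hole in $U$ and a neighbor whose matched edge has not changed. By the maximality of the packing in Stage~2, the mate of this neighbor is high. So there are at most $2\sqrt{\ell m}$ such neighbors in total. There are $O(\ell)$ other edges in $K$, and $U=\emptyset$ if there are no deletions.
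\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
It remains to implement an iteration in $O(\lceil s/(\beta k)\rceil)$ rounds. We spread all draws, so every player knows the chosen paths.

In Stages~2 and~3, every path has an endpoint among at most $2\ell$ publicly known holes, so we take $q=2\ell$. Each path is known to the host of its next vertex, with ties broken by identifier. The players announce how many available paths they hold. One player divides the $s$ draws among them at random according to these counts, and they draw locally.

In Stage~4 we take $q=|K|$. For $\{a,b\}\in K$, let $c_a$, $c_b$, and $c_{ab}$ be the numbers of unused holes adjacent to $a$, to $b$, and to both. Each is a sum of local counts. We assign the sums evenly to the players, who collect them and spread the results. A draw selects an unused edge with $c_ac_b>c_{ab}$, with probability proportional to $c_ac_b$. It then selects a uniform unused free neighbor of each endpoint, and fails if the two coincide. Failure has probability at most $\frac12$, and a successful draw is uniform.

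To select the neighbors, we spread the selected edges and assign the draws evenly to the players. For each endpoint in each draw, every player sends its local count and one uniform local candidate to the assigned player. That player picks a candidate with probability proportional to its count. Each link carries $O(\lceil s/k\rceil)$ words. Lemmas~\ref{lem:filter} and~\ref{lem:K} complete the proof.
\end{proof}

\subsection{The Lower Bound under Edge Deletions}

\begin{theorem}\label{thm:distlb}
Let $k\ge8$ and $\sqrt{\ell m}\le n/k$, and let $m/\ell$ be at least a sufficiently large constant. Any repair algorithm with error probability at most $0.01$ needs $\Omega(\sqrt{\ell m}/(\beta k\log n))$ rounds for some batch of $\ell$ deletions in a bipartite graph with at most $m$ edges. This holds even with shared randomness.
\end{theorem}

Let $d=\lfloor\sqrt{m/(16\ell)}\rfloor$. The graph consists of $\ell$ disjoint gadgets and of isolated vertices. A gadget has $3d$ indices, divided into three \emph{layers} of size $d$. Index $i$ has a left vertex $a_i$, a right vertex $b_i$, and two bits $s_i,t_i$. There is also a left vertex $u$ and a right vertex $x$, which belong to no layer. The edges are
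\begin{itemize}
\item $\{u,x\}$ and all $\{a_i,b_i\}$;
\item $\{u,b_j\}$ if $s_j=1$, and $\{a_i,x\}$ if $t_i=1$;
\item $\{a_i,b_j\}$ if $i$ and $j$ are in different layers and at least one of $t_i,s_j$ is $1$.
\end{itemize}
A gadget has at most $16d^2$ edges. The edges of the first kind form the initial matching, which is perfect on every gadget. The batch deletes $\{u,x\}$ from each gadget.

We use eight players for the gadgets: one for each side of each layer, one for the vertices $u$, and one for the vertices $x$. Each of them receives at most $\ell d\le n/k$ vertices. The isolated vertices fill up the partition.

Draw the bits independently for each index as follows. A fair coin $z_i$ selects $s_i$ or $t_i$. The selected bit is $1$ with probability $0.01$, and the other bit is $0$. Given the output, call an index $i$ \emph{kept} if $\{a_i,b_i\}$ is matched. Call a layer of a gadget \emph{exposed} if the gadget has both a left hole and a right hole outside this layer.

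\begin{lemma}\label{lem:exposed}
There is a layer $q\in\{1,2,3\}$ with the following property. For a uniformly random one of its $\ell d$ indices $i$, conditioned on $s_i=t_i=0$, with probability at least $0.3$ the output is correct, $i$ is kept, and layer $q$ is exposed in the gadget of $i$.
\end{lemma}

\begin{proof}
Suppose that the output is correct. After the deletion, $\{b_i:s_i=1\}\cup\{a_i:s_i=0\}$ is a vertex cover of size $3d$ for a gadget. So both sides contain a hole, and at least one of the three layers is exposed.

By maximality, an index that is not kept has a vertex matched by a non-initial edge. Every such edge contains some $b_j$ with $s_j=1$ or some $a_j$ with $t_j=1$. The number of indices that are not kept is therefore at most twice the number of ones.

Now choose $i$ uniformly among all indices. The event in the lemma holds together with $s_i=t_i=0$ with probability at least $0.99/3-0.02-0.01=0.3$. Averaging over the layers gives $q$.
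\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:distlb}]
We give the bits $s_i$ of layer $q$ to Alice and the bits $t_i$ of layer $q$ to Bob. All other bits are public. Alice simulates the host of the vertices $u$, the host of the right side of layer $q$, and the hosts of the left sides of the other two layers. Bob simulates the remaining players. By the definition of the edges, each of them knows the inputs of the players they simulate. At the end they exchange $O(\ell)$ bits to determine the gadgets in which layer $q$ is exposed. A $T$-round algorithm thus gives a transcript $\Pi$ of $\Gamma=O(T\beta k\log n+\ell)$ bits.

We follow~\cite{BJKS}. Let $I_i$ be the mutual information between $(s_i,t_i)$ and $\Pi$, conditioned on the public data and all coins $z_j$. The pairs $(s_i,t_i)$ are independent under this conditioning, so $\sum_iI_i\le\Gamma$.

Fix $i$, and let $\omega$ consist of $\Pi$, the public data, and the coins $z_j$ with $j\ne i$. Write $\Pr_{st}$ for probabilities when $(s_i,t_i)$ is set to $(s,t)$, and $\pi_{st}$ for the resulting distribution of $\omega$. Given the coins $z_j$, the remaining private data of Alice and Bob are independent. Hence $\pi_{st}(\omega)$ has the product form $f_s(\omega)f'_t(\omega)$. Moreover, the distribution of Alice's output given $\omega$ does not depend on $t$, and that of Bob's output does not depend on $s$.

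By Pinsker's inequality, $\pi_{01}$ and $\pi_{10}$ are within total variation distance $O(\sqrt{I_i})$ of $\pi_{00}$. The product form gives $\pi_{00}\pi_{11}=\pi_{01}\pi_{10}$ pointwise, so the Hellinger distance between $\pi_{00}$ and $\pi_{11}$ equals that between $\pi_{01}$ and $\pi_{10}$. Consequently, the largest total variation distance $\Delta_i$ among the four distributions is $O(I_i^{1/4})$.

Let $\mathcal E_A$ be the event that layer $q$ is exposed in the gadget of $i$ and that the host of $b_i$ outputs $\{a_i,b_i\}$. Define $\mathcal E_B$ in the same way for the host of $a_i$. These events coincide whenever the output is correct. If $s_i=t_i=1$, then $a_i$ and $b_i$ are adjacent to all vertices of the gadget on the opposite side and outside layer $q$. In that case $\mathcal E_B$ implies an incorrect output, so $\Pr_{11}[\mathcal E_B]\le0.01$. Therefore
\begin{align*}
\Pr\nolimits_{00}[\mathcal E_A]
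&\le\Pr\nolimits_{01}[\mathcal E_A]+\Delta_i
\le\Pr\nolimits_{01}[\mathcal E_B]+0.01+\Delta_i\\
&\le\Pr\nolimits_{11}[\mathcal E_B]+0.01+2\Delta_i
\le0.02+2\Delta_i .
\end{align*}
By Lemma~\ref{lem:exposed}, the average of $\Delta_i$ is at least $0.14$. Jensen's inequality gives $\Gamma=\Omega(\ell d)$. Since $d$ exceeds a sufficiently large constant, we conclude that $T=\Omega(\ell d/(\beta k\log n))=\Omega(\sqrt{\ell m}/(\beta k\log n))$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AVW} A. Abboud and V. Vassilevska Williams. Popular conjectures imply strong lower bounds for dynamic problems. FOCS 2014.
\bibitem{BJKS} Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. \emph{J. Comput. Syst. Sci.} 68(4), 2004.
\bibitem{BGS} S. Baswana, M. Gupta, and S. Sen. Fully dynamic maximal matching in $O(\log n)$ update time. FOCS 2011.
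\bibitem{BS} A. Bernstein and C. Stein. Faster fully dynamic matchings with small approximation ratios. SODA 2016.
\bibitem{FS} J. Fox and B. Sudakov. Dependent random choice. \emph{Random Struct. Algorithms} 38, 2011.
\bibitem{HKNS} M. Henzinger, S. Krinninger, D. Nanongkai, and T. Saranurak. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. STOC 2015.
\bibitem{HK} J. Hopcroft and R. Karp. An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs. \emph{SIAM J. Comput.} 2(4), 1973.
\bibitem{HP} B. Hu and A. Polak. Non-Boolean OMv: One more reason to believe lower bounds for dynamic problems. ESA 2025.
\bibitem{ILMP} G. Italiano, S. Lattanzi, V. Mirrokni, and N. Parotsidis. Dynamic algorithms for the massively parallel computation model. SPAA 2019.
\bibitem{KN18} M. J. Kashyop and N. S. Narayanaswamy. Fully dynamic maximal matching without 3 length augmenting paths in $O(\sqrt n)$ update time. arXiv:1810.01073, 2018.
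\bibitem{KN20} M. J. Kashyop and N. S. Narayanaswamy. Lazy or eager dynamic matching may not be fast. \emph{Inf. Process. Lett.} 162, 2020.
\bibitem{KPP} T. Kopelowitz, S. Pettie, and E. Porat. Higher lower bounds from the 3SUM conjecture. SODA 2016.
\bibitem{LW} K. G. Larsen and R. Williams. Faster online matrix-vector multiplication. SODA 2017.
\bibitem{Filter} S. Lattanzi, B. Moseley, S. Suri, and S. Vassilvitskii. Filtering: A method for solving graph problems in MapReduce. SPAA 2011.
\bibitem{LMSV} H. Le, L. Milenkovi\'c, S. Solomon, and V. Vassilevska Williams. Dynamic matching algorithms under vertex updates. ITCS 2022.
\bibitem{LRZ} M. Li, P. Robinson, and X. Zhu. Dynamic maximal matching in clique networks. ITCS 2024. arXiv:2401.15550.
\bibitem{Liu} Y. P. Liu. On approximate fully-dynamic matching and online matrix-vector multiplication. FOCS 2024.
\bibitem{NS} O. Neiman and S. Solomon. Simple deterministic algorithms for fully dynamic maximal matching. STOC 2013. arXiv:1207.1277.
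\bibitem{RZ} P. Robinson and X. Zhu. Dynamic approximate maximum matching in the distributed vertex partition model. arXiv:2504.17338, 2025.
\bibitem{Sol} S. Solomon. Fully dynamic maximal matching in constant update time. FOCS 2016.
\bibitem{VWW} V. Vassilevska Williams and R. Williams. Subcubic equivalences between path, matrix and triangle problems. FOCS 2010.
\end{thebibliography}

\end{document}
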